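\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}

\begin{document}

\title{A Short Proof of the AdaScale Guarantees for Over-the-Air Federated Learning via Peak Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In over-the-air federated learning, receiver noise slows training but also protects the data of the devices. The AdaScale algorithm of Moradi Kalarde, Liang, Dong, Ahmed, and Cheng manages this trade-off online. Its main guarantee bounds the dynamic regret in R\'enyi differential privacy leakage, together with the violation of a long-term noise budget. The original proof passes through one-slot and multi-slot drift bounds and a uniform bound on a virtual queue. We give a proof that needs none of these. Each decision of AdaScale is a best response to a linear price for noise, and comparing the total payment with the peak price gives one inequality from which both bounds follow. The result is also stronger. For horizon $T$, per-round budget $\nu$, and weight $V$, the time-averaged regret is at most $T\nu^2/(2V)$ on every channel sequence, which is one of the three terms of the original bound. We also shorten the proof of the accompanying training convergence theorem, so that all three theorems on AdaScale and both of their corollaries are recovered under the same assumptions.
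\end{abstract}

\section{Introduction}

In federated learning (FL) with over-the-air (OTA) aggregation, the devices transmit their gradients at the same time, and the server observes a noisy sum. A receive scaling factor determines how much of the noise enters the model update. More noise means less privacy leakage and slower training. The server therefore has a budget of noise to spend over the training rounds, and it must spend it without knowing the future channels.

Moradi Kalarde \emph{et al.}~\cite{adascale} formulated this problem in terms of R\'enyi differential privacy (RDP) and proposed the online algorithm AdaScale. Their main result \cite[Theorems~2 and~3]{adascale} states that, over $T$ rounds, the time-averaged constraint violation and dynamic regret satisfy
\begin{align}
\Vio_T &\le \frac{Q_T^{\max}}{T}, \label{old-vio}\\
\Reg_T &\le \frac{Q_T^{\max}\nu}{V}+\frac{T\nu^2}{2V}+\frac{\nu^2}{2V}. \label{old-reg}
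\end{align}
Here $\nu$ is the budget per round, $V$ is the parameter of the algorithm, and $Q_T^{\max}=(2V\Lambda_T+T\nu^2)^{1/2}$, where $\Lambda_T$ is the total leakage when the largest feasible scaling factor is used in every round.

The proof in \cite{adascale} has several stages. It bounds the one-slot drift of a virtual queue, sums this bound over each initial segment of rounds, and deduces that the queue never exceeds $Q_T^{\max}$. It then compares AdaScale with the offline optimum, which leaves a quadratic term and a queue-weighted term to be estimated separately.

Two observations make these stages unnecessary. First, the quadratic term in the objective of AdaScale can be absorbed into a linear price, so the offline optimum is never charged for it. Second, this price rises only when AdaScale spends. A high price therefore forces a large payment, and this payment offsets the effect of the price on the regret. Our contributions are the following:
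\begin{itemize}
\item We prove one inequality, Lemma~\ref{price-lemma}, that compares AdaScale with an arbitrary sequence of decisions. Its proof consists of a first-order optimality condition and a telescoping sum.

\item Substituting two sequences into this inequality, we obtain
\begin{align}\label{new-bounds}
\Vio_T\le\frac{\sqrt{2V\Lambda_T}}{T},\qquad \Reg_T\le\frac{T\nu^2}{2V}.
\end{align}
These imply \eqref{old-vio} and \eqref{old-reg} for all values of the parameters. The regret bound does not involve the channels, and its proof does not require a bound on the queue.

\item We derive the training convergence bound \cite[Theorem~1]{adascale}, with slightly better constants, from a single second-moment estimate. We then recover the conclusion of \cite{adascale} that a vanishing regret bound and convergence to stationarity hold together.
\end{itemize}
The proof of \eqref{new-bounds} is in Sections~\ref{sec-price} to~\ref{sec-regret}. No result of \cite{adascale} is assumed. Our theorems and corollaries are numbered to match the ones they imply.

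\section{Related Work}

Liu and Simeone~\cite{liusimeone} showed that channel noise can supply differential privacy in wireless FL, and they studied power allocation across rounds. The model, the optimization problem, and the algorithm considered here are all due to \cite{adascale}, whose analysis adapts the drift-plus-penalty method~\cite{neely}. That work is the closest to ours, and we know of no other proof of its bounds. We retain its observation that the leakage is convex, its two comparison sequences, and the standard step that bounds the violation by the final queue length.

The two ideas in our proof have precedents in other areas. A minimizer of an augmented Lagrangian also minimizes the ordinary Lagrangian at a shifted multiplier. This is a basic fact about the method of multipliers for convex programs~\cite{hestenes,rockafellar}. An online version of that method is analyzed in \cite{malm}, but for bounded constraint functions and a fixed comparator, so that analysis does not apply here.

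Our accounting follows the analysis of posted prices by Blum \emph{et al.}~\cite[Lemma~2.1]{blum} and by Huang and Kim~\cite{huangkim}. They charge the offline optimum at the final price and measure the payments under the online algorithm by the area below the price curve. Their prices never decrease. The price in AdaScale can fall as the queue drains, so we use its peak. What we add is the observation that AdaScale admits this accounting, and the bounds \eqref{new-bounds} that result.

Finally, our proof of training convergence, like the one in \cite{adascale}, is the usual descent argument for nonconvex stochastic gradient methods~\cite{ghadimilan}. We arrange it around a second-moment bound, as in \cite{bottou,khaled}.

\section{Preliminaries}

\subsection{FL System}

A server and $M$ devices seek to minimize
\begin{align}
f(\w)=\frac1M\sum_{m=1}^M f_m(\w),\qquad \w\in\mathbb{R}^d,
\end{align}
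where $f_m$ is the differentiable loss of device $m$, which holds $n_m$ samples. The rounds are $t=0,\dots,T-1$, and a sum or maximum over $t$ without limits runs over all of them.

\subsection{Differential Privacy}

Fix an integer $\alpha\ge2$. Suppose that a mechanism keeps each sample independently with probability $q$, evaluates a function of $\ell_2$-sensitivity $\Delta$ on the kept samples, and adds $\mathcal{N}(\mathbf{0},\sigma^2\Delta^2\mathbf{I})$ noise. By \cite{sgm}, its RDP leakage of order $\alpha$ is at most
\begin{align}\label{rho}
\rho_\alpha(q,\sigma)\triangleq\frac{1}{\alpha-1}\ln\E\exp\Big(\frac{K(K-1)}{2\sigma^2}\Big),
\end{align}
where $K\sim\mathrm{Binomial}(\alpha,q)$. Such bounds add under composition~\cite{rdp}. These facts only motivate the objective below. The proofs take \eqref{rho} as a definition.

\section{System Model and Problem Formulation}

This section restates the setting of \cite{adascale}. We fix an arbitrary sequence of nonzero channel coefficients $\{h_{m,t}\}$, and all expectations are taken with this sequence held fixed.

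\subsection{Training with OTA Aggregation}

In round $t$, device $m$ draws a batch $\mathcal{B}_{m,t}$ by keeping each sample with probability $q_m=B_m/n_m$, independently of everything else. It forms
\begin{align}
\g_{m,t}=\frac{1}{B_m}\sum_{i\in\mathcal{B}_{m,t}}\g_{m,t,i},
\end{align}
where the sample gradients $\g_{m,t,i}$ at $\w_t$ have norm at most $G$. The ratio $|\mathcal{B}_{m,t}|/B_m$ has mean $1$ and second moment $k_m^2\triangleq1+(1-q_m)/B_m$. As in \cite{adascale}, we take $k_m^2\le2$, which holds whenever $B_m\ge1$.

The devices invert their channels. With receive scaling factor $\eta_t>0$ and learning rate $\lambda>0$, the resulting update is
\begin{align}\label{update}
\w_{t+1}=\w_t-\lambda\tilde{\mathbf{r}}_t,\qquad
\tilde{\mathbf{r}}_t=\frac1M\sum_{m=1}^M\g_{m,t}+\tilde{\mathbf{n}}_t,
\end{align}
where $\tilde{\mathbf{n}}_t\sim\mathcal{N}(\mathbf{0},\frac{\sigma_n^2}{2\eta_t}\mathbf{I})$ is independent receiver noise. Write $\eta_t=x_th_{\min,t}^2$, where $h_{\min,t}\triangleq\min_m|h_{m,t}|/k_m$. The transmit power limit $P_{\max}$ confines $x_t$ to
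\begin{align}
\X\triangleq(0,x_{\max}],\qquad x_{\max}\triangleq P_{\max}dM^2/G^2.
\end{align}

\subsection{Leakage and Noise Consumption}

The decision $x\in\X$ in round $t$ incurs the leakage
\begin{align}\label{F}
F_t(x)\triangleq\sum_{m=1}^M\rho_\alpha\Big(q_m,\frac{MB_m\sigma_n}{\sqrt{2x}\,Gh_{\min,t}}\Big)
\end{align}
and consumes the following amount of the noise budget:
\begin{align}\label{c}
c_t(x)\triangleq\frac{d\sigma_n^2}{h_{\min,t}^2}\Big(\frac1x-\frac1{x_{\max}}\Big).
\end{align}
In this notation, $\Lambda_T=\sum_tF_t(x_{\max})$.

\begin{remark}\label{properties}
The functions $F_t$ and $c_t$ are nonnegative, differentiable, and convex on $\X$, and $c_t(x_{\max})=0$. For $c_t$, this is clear from \eqref{c}. By \eqref{rho}, each summand of $F_t$ is a positive multiple of $\ln\E e^{xZ}$ for a bounded random variable $Z\ge0$. This function is nonnegative, and its second derivative is the variance of $Z$ under the law reweighted by $e^{xZ}$. The proof of \eqref{new-bounds} uses no other property of the model.
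\end{remark}

\subsection{Problem Formulation}

For a budget $\nu\ge0$ per round, the offline problem is
\begin{subequations}\label{problem}
\begin{align}
\min_{x_0,\dots,x_{T-1}\in\X}\quad&\frac1T\sum_tF_t(x_t)\\
\textrm{s.t.}\quad&\frac1T\sum_tc_t(x_t)\le\nu. \label{budget}
\end{align}
\end{subequations}
Let $\{x_t^\star\}$ be an optimal solution. An online algorithm chooses $\hat x_t$ from the channels of rounds $0,\dots,t$. Its constraint violation and dynamic regret are
\begin{align}
\Vio_T&\triangleq\frac1T\sum_tc_t(\hat x_t)-\nu,\\
\Reg_T&\triangleq\frac1T\sum_t\big(F_t(\hat x_t)-F_t(x_t^\star)\big).
\end{align}

\section{Adaptive Receive Scaling}

We first explain why the budget \eqref{budget} controls training, and then recall the algorithm.

\subsection{Training Convergence Analysis}

The assumptions of \cite{adascale} are as follows, with constants $L>0$ and $A_1,A_2,C_1,C_2\ge0$. They are used only in Theorem~\ref{thm-conv} and Corollary~\ref{cor-conv}.
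\begin{enumerate}
\item[\textbf{A1.}] For all $m$, $\w$, and $\mathbf{v}$,
\[
f_m(\w+\mathbf{v})\le f_m(\w)+\langle\nabla f_m(\w),\mathbf{v}\rangle+\tfrac L2\|\mathbf{v}\|^2.
\]
\item[\textbf{A2.}] The function $f$ has a minimum value $f^\star$.
\item[\textbf{A3.}] Given $\w_t$, each error $\g_{m,t,i}-\nabla f_m(\w_t)$ has mean zero and expected squared norm at most $A_1\|\nabla f_m(\w_t)\|^2+A_2$.
\item[\textbf{A4.}] For all $\w$,
\[
\frac1M\sum_{m}\|\nabla f_m(\w)-\nabla f(\w)\|^2\le C_1\|\nabla f(\w)\|^2+C_2.
\]
\end{enumerate}
Put $\kappa\triangleq(A_1+1)(C_1+1)$ and $D\triangleq(A_1+1)C_2+A_2$.

\begin{theorem}[Training convergence]\label{thm-conv}
Under \textbf{A1}--\textbf{A4}, if $\lambda\le\frac{1}{2L\kappa}$ and $\{\eta_t\}$ is determined by the channels, then
\begin{align}\label{conv}
\frac1T\sum_t\E\|\nabla f(\w_t)\|^2&\le\frac{2\big(f(\w_0)-f^\star\big)}{\lambda T}+2L\lambda D\nonumber\\
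&\quad+\frac{L\lambda}{2T}\sum_t\frac{d\sigma_n^2}{\eta_t}.
\end{align}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app-conv}.
\end{proof}

This implies \cite[Theorem~1]{adascale}, which requires $\lambda\le\frac1{4L\kappa}$ and has $2C_2$ in place of $C_2$. Since
\begin{align}\label{noise-split}
\frac{d\sigma_n^2}{\eta_t}=c_t(x_t)+\frac{d\sigma_n^2}{h_{\min,t}^2x_{\max}},
\end{align}
the decisions enter the bound \eqref{conv} only through the average consumption in \eqref{budget}.

\subsection{The AdaScale Algorithm}

AdaScale~\cite{adascale} has a parameter $V>0$ and a virtual queue that starts at $Q_0=0$. In round $t$, it chooses a minimizer $\hat x_t$ over $\X$ of
\begin{align}\label{J}
J_t(x)\triangleq VF_t(x)+Q_tc_t(x)+\tfrac12c_t(x)^2,
\end{align}
and then sets
\begin{align}\label{queue}
Q_{t+1}=\max\{Q_t+c_t(\hat x_t)-\nu,\,0\}.
\end{align}
A minimizer exists because $J_t$ is continuous and tends to infinity as $x\to0$.

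\section{Theoretical Performance Analysis}

We now prove \eqref{new-bounds}. Define the \emph{price} in round $t$ and the \emph{peak price} by
\begin{align}\label{price}
\pi_t\triangleq Q_t+c_t(\hat x_t)\ge0,\qquad\Pi\triangleq\max_t\pi_t.
\end{align}
We regard $\pi_tc_t(x)$ as the payment for decision $x$ in round $t$.

\subsection{Peak Price Inequality}\label{sec-price}

A competing sequence pays at most $\Pi$ per unit consumed, whereas AdaScale must pay at least $\Pi^2/2$ to raise the price to $\Pi$. This is the content of the next lemma.

\begin{lemma}[Peak price inequality]\label{price-lemma}
For all $x_0,\dots,x_{T-1}\in\X$,
\begin{align}\label{key}
V\sum_t\big(F_t(\hat x_t)-F_t(x_t)\big)\le\Pi\sum_tc_t(x_t)-\frac{\Pi^2}{2}.
\end{align}
\end{lemma}

\begin{proof}
Optimality of $\hat x_t$ gives $J_t'(\hat x_t)(x-\hat x_t)\ge0$ for all $x\in\X$. By \eqref{J} and \eqref{price}, the convex function $VF_t+\pi_tc_t$ has the same derivative as $J_t$ at $\hat x_t$, so it too is minimized over $\X$ at $\hat x_t$. Comparing its values at $\hat x_t$ and $x_t$, and using $\pi_tc_t(x_t)\le\Pi c_t(x_t)$, we get
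\begin{align}\label{best-response}
V\big(F_t(\hat x_t)-F_t(x_t)\big)\le\Pi c_t(x_t)-\pi_tc_t(\hat x_t).
\end{align}

Set $\pi_{-1}=0$. By \eqref{queue} and $\nu\ge0$, we have $Q_t\le\pi_{t-1}$, and hence $c_t(\hat x_t)\ge\pi_t-\pi_{t-1}$. If $\tau$ is a round with $\pi_\tau=\Pi$, then
\begin{align}\label{payment}
\sum_t\pi_tc_t(\hat x_t)&\overset{(a)}{\ge}\sum_{t=0}^{\tau}\pi_t(\pi_t-\pi_{t-1})\nonumber\\
&\overset{(b)}{\ge}\sum_{t=0}^{\tau}\frac{\pi_t^2-\pi_{t-1}^2}{2}=\frac{\Pi^2}{2},
\end{align}
where (a) also drops the nonnegative terms with $t>\tau$, and (b) follows from $2\pi_t\pi_{t-1}\le\pi_t^2+\pi_{t-1}^2$. Summing \eqref{best-response} over $t$ and applying \eqref{payment} gives \eqref{key}.
\end{proof}

\subsection{Constraint Violation Bound}

\begin{theorem}[Constraint violation bound]\label{thm-vio}
AdaScale satisfies
\begin{align}
\Vio_T\le\frac{\sqrt{2V\Lambda_T}}{T}.
\end{align}
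In particular, \eqref{old-vio} holds.
\end{theorem}

\begin{proof}
Take $x_t=x_{\max}$ in \eqref{key}. Since $c_t(x_{\max})=0$ and $F_t(\hat x_t)\ge0$, we get $\Pi^2\le2V\Lambda_T$. By \eqref{queue}, $c_t(\hat x_t)-\nu\le Q_{t+1}-Q_t$, so $T\,\Vio_T\le Q_T\le\pi_{T-1}\le\Pi$.
\end{proof}

\subsection{Dynamic Regret Bound}\label{sec-regret}

\begin{theorem}[Dynamic regret bound]\label{thm-reg}
AdaScale satisfies
\begin{align}
\Reg_T\le\frac{T\nu^2}{2V}.
\end{align}
In particular, \eqref{old-reg} holds.
\end{theorem}

\begin{proof}
Take $x_t=x_t^\star$ in \eqref{key}. Then
\begin{align}\label{square}
VT\,\Reg_T\overset{(a)}{\le}\Pi T\nu-\frac{\Pi^2}{2}\overset{(b)}{\le}\frac{T^2\nu^2}{2},
\end{align}
where (a) follows from \eqref{budget}, and (b) from $(\Pi-T\nu)^2\ge0$.
\end{proof}

\subsection{Discussion on Bounds}

Step (b) of \eqref{square} is valid however large $\Pi$ is, which is why no queue bound is needed. In the regret proof of \cite{adascale}, the corresponding negative term is $-Q_T^2/2$. It cannot offset the queue-weighted term, because the queue may have drained before round $T$. It is therefore discarded there, and the queue is bounded by a separate argument. Stopping the sum in \eqref{payment} at the peak avoids this loss.

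The next two corollaries describe the dependence on $T$, with $\nu$ and the system constants held fixed.

\begin{corollary}\label{cor-rates}
Let $V\propto T^\beta$ with $\beta\in\mathbb{R}$. Then $\Reg_T\le\mathcal{O}(T^{1-\beta})$ for every channel sequence. If $\min_m|h_{m,t}|\le h_{\mathrm{ub}}$ for all $t$, then also $\Vio_T\le\mathcal{O}(T^{(\beta-1)/2})$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm-reg}. For the second, $k_m\ge1$ gives $h_{\min,t}\le h_{\mathrm{ub}}$. By \eqref{rho} and \eqref{F}, $F_t(x_{\max})$ is nondecreasing in $h_{\min,t}$. Hence $\Lambda_T=\mathcal{O}(T)$, and Theorem~\ref{thm-vio} applies.
\end{proof}

\begin{corollary}\label{cor-conv}
Suppose that \textbf{A1}--\textbf{A4} hold and that $0<h_{\mathrm{lb}}\le\min_m|h_{m,t}|\le h_{\mathrm{ub}}$ for all $t$. Let $V\propto T^\beta$ with $1<\beta<2$, and let $\lambda\propto T^{-1/2}$. Then AdaScale satisfies $\Reg_T\le\mathcal{O}(T^{1-\beta})$ and
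\begin{align}\label{grad-rate}
\frac1T\sum_t\E\|\nabla f(\w_t)\|^2=\mathcal{O}\big(T^{(\beta-2)/2}\big).
\end{align}
Both bounds tend to zero as $T\to\infty$.
\end{corollary}

\begin{proof}
The regret bound is in Corollary~\ref{cor-rates}. Since $k_m^2\le2$, we have $h_{\min,t}^2\ge h_{\mathrm{lb}}^2/2$. Thus \eqref{noise-split} and Corollary~\ref{cor-rates} give
\begin{align*}
\frac1T\sum_t\frac{d\sigma_n^2}{\eta_t}\le\nu+\Vio_T+\frac{2d\sigma_n^2}{h_{\mathrm{lb}}^2x_{\max}}\le\mathcal{O}\big(T^{(\beta-1)/2}\big).
\end{align*}
The decisions of AdaScale are determined by the channels, and $\lambda\le\frac1{2L\kappa}$ for large $T$, so Theorem~\ref{thm-conv} applies. The first two terms on the right of \eqref{conv} are $\mathcal{O}(T^{-1/2})$, and the third is $\mathcal{O}(T^{(\beta-2)/2})$.
\end{proof}

For $\beta>1$, the regret rate in \cite[Corollary~1]{adascale} is $\mathcal{O}(T^{(1-\beta)/2})$. Balancing it against \eqref{grad-rate} gives $\mathcal{O}(T^{-1/4})$ for both quantities, at $\beta=3/2$. Corollary~\ref{cor-conv} gives $\mathcal{O}(T^{-1/3})$ for both, at $\beta=4/3$. As in \cite{adascale}, no choice of $\beta$ makes the bounds on $\Reg_T$ and $\Vio_T$ vanish together. Training still converges because the learning rate decreases faster than the violation grows.

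\section{Conclusion}

We have derived the constraint violation and dynamic regret bounds of AdaScale from one inequality that compares payments with the peak price. The argument uses only the convexity and nonnegativity of the leakage and the consumption, together with a decision that consumes nothing. It dispenses with the drift and queue lemmas of the original analysis and removes two of the three terms in its regret bound. Combined with a short descent argument, it recovers the full guarantee on privacy leakage and training convergence.

\appendices
\section{Proof of Theorem~\ref{thm-conv}}\label{app-conv}

\begin{proof}
Let $\E_t$ denote expectation given $\w_t$, and evaluate all gradients at $\w_t$. By \textbf{A3}, each $\g_{m,t,i}$ has conditional mean $\nabla f_m$ and conditional second moment at most
\begin{align}
S_m\triangleq(A_1+1)\|\nabla f_m\|^2+A_2.
\end{align}
A sum of $N$ such vectors has mean $N\nabla f_m$ and, by the Cauchy--Schwarz inequality, second moment at most $N^2S_m$. The batch is drawn independently of these vectors, so averaging over it gives
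\begin{align}\label{device-moments}
\E_t\g_{m,t}=\nabla f_m,\qquad\E_t\|\g_{m,t}\|^2\le k_m^2S_m\le2S_m.
\end{align}
Hence $\E_t\tilde{\mathbf{r}}_t=\nabla f$, and
\begin{align}\label{second-moment}
\E_t\|\tilde{\mathbf{r}}_t\|^2&\overset{(a)}{\le}\frac2M\sum_{m=1}^MS_m+\frac{d\sigma_n^2}{2\eta_t}\nonumber\\
&\overset{(b)}{\le}2\kappa\|\nabla f\|^2+2D+\frac{d\sigma_n^2}{2\eta_t},
\end{align}
where (a) follows from \eqref{device-moments}, the convexity of $\|\cdot\|^2$, and the independence of the zero-mean noise, and (b) follows from \textbf{A4} and the identity
\begin{align*}
\frac1M\sum_m\|\nabla f_m\|^2=\|\nabla f\|^2+\frac1M\sum_m\|\nabla f_m-\nabla f\|^2.
\end{align*}
Therefore,
\begin{align}
&\E_tf(\w_{t+1})-f(\w_t)\nonumber\\
&\qquad\overset{(c)}{\le}-\lambda\|\nabla f\|^2+\frac{L\lambda^2}{2}\E_t\|\tilde{\mathbf{r}}_t\|^2\nonumber\\
&\qquad\overset{(d)}{\le}-\frac\lambda2\|\nabla f\|^2+L\lambda^2D+\frac{L\lambda^2d\sigma_n^2}{4\eta_t},
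\end{align}
where (c) is \textbf{A1} averaged over $m$ and applied to \eqref{update}, and (d) follows from \eqref{second-moment} and $L\lambda\kappa\le\frac12$. By induction, this inequality and \textbf{A2} show that every $\E f(\w_t)$ is finite. Taking expectations, summing over $t$, using $\E f(\w_T)\ge f^\star$, and dividing by $\lambda T/2$ gives \eqref{conv}.
\end{proof}

\end{document}
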